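\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{A Bitwidth Threshold for Federated Learning of a Linear Self-Supervised Feature with Unbiased Adaptive Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fed-QSSL trains self-supervised models whose weights are stored only in low bitwidth, using codebooks that follow the weights. We ask how much any choice of codebooks can achieve under unbiased rounding. Let $n$ clients with bitwidths $s_1,\dots,s_n$ learn one linear feature from a sign initialization, taking one local step per round on $b$ samples of a bounded signal in $d$-dimensional Gaussian noise. Suppose that entries are rounded independently and within the range of the input, and that the regularizer's coefficient is fixed at the start of each round. For all codebooks, step sizes and aggregation weights, we prove that with high probability the representability of every coordinate direction stays below $\tilde O(nbS/d)$ for polynomially many rounds. Here $S=\sum_k4^{s_k}$, or $S=4^R$ if the clients share one $R$-bit model. A construction matches this threshold up to logarithmic factors when $nb\le d$ and all bitwidths are at least $\log_2(8\ln d)$. Learning a shared model can thus take about $\frac12\log_2(d/nb)$ bits per weight although its optimum needs one. The lower bound extends to $E$ local steps with a loss of $E^2$. We also show that bounded runs of a shared model with $d\ge2^{R+1}$ have a squared-gradient floor of order $G^2/4^R$ on every objective with nondegenerate gradient noise of size $G$.
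\end{abstract}

\section{Introduction}

Devices in a federated learning (FL) system may be unable to store a model at full precision, and their bitwidths may differ \cite{yoon}. Chen, Vikalo and Wang \cite{fedqssl} proposed Fed-QSSL for self-supervised learning (SSL) in this setting. Clients quantize their weights after every step, while the server de-quantizes, averages and re-quantizes them. The analysis in \cite{fedqssl} assumes unbiased quantizers and has two conclusions. Its Theorem~1 bounds a stationarity measure up to a quantization term, whose order according to its Lemma~1 is $G^2/4^R$ for bitwidth $R$ and gradient size $G$. Its Theorem~2 says that a model close to the optimum represents the directions that generate the data.

A distinctive feature of this analysis is that the codebook is recomputed from the weights at every step. This leaves much room for improvement. A moving codebook can absorb part of an update without any rounding error, and its entries are real numbers, so counting bits does not limit what it holds. Moreover, an SSL optimum may have only two distinct entries. One could therefore hope that better codebooks would remove the quantization term, or at least let a few bits per weight learn such an optimum. We show that neither happens. Our contributions are as follows.

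\begin{enumerate}
\item We bound the representability of a single linear feature for all adaptive codebooks (Theorem~\ref{thm:lower}). The bound assumes independent, unbiased, in-range rounding and a regularizer coefficient that is fixed within each round. It holds even if the quantizers know the optimum. On the data model of \cite{fedqssl}, a shared feature with constant bitwidth and batch size and one local step per round has vanishing representability for $e^{\sqrt d/2}$ rounds.

\item For one local step, constant signal strength and a polynomial number of rounds, the bound is sharp up to logarithmic factors (Theorem~\ref{thm:upper}, for $nb\le d$ and $s_k\ge\log_2(8\ln d)$). The threshold is $nb\sum_k4^{s_k}\approx d$ if each client receives its own re-quantized model. It is $nb\,4^R\approx d$ if all receive the same one.

\item For one local step, every objective with nondegenerate gradient noise has a gradient floor along bounded runs (Theorem~\ref{thm:floor}). The squared floor is of order $G^2/4^R$ for a shared model. With separate models it is of order $G^2\sum_kp_k^24^{-s_k}$ for aggregation weights $p_k$, up to an exponentially long horizon. The shared-model argument also constrains linear SSL of any width (Corollary~\ref{cor:width}).
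\end{enumerate}

\subsection{Related work}

{\bf Error floors in low-bit training.}
Li et al.\ \cite{li} bound the error of stochastic gradient descent (SGD) with stochastic rounding on a fixed grid. Yang et al.\ \cite[Theorem~3]{swalp} prove a lower bound proportional to the grid spacing for a one-dimensional quadratic. Recent lower bounds treat fixed grids \cite{xu}, rounding noise of a prescribed variance \cite{eco}, rounded features \cite{wm} and compressed gradients \cite{kim}. We know of no earlier lower bound that lets the weight codebook be chosen freely at every step. Methods that keep a full-precision offset \cite{halp} or feed rounding errors back \cite{eco} lie outside the class studied here.

{\bf Low-precision PCA.}
The closest work is by Dasgupta et al.\ \cite{pca}, who analyze Oja's algorithm on linear and logarithmic grids. Their lower bounds measure how well a given grid can represent a vector. Their upper bound for the unbatched algorithm has a quantization term that grows with the number of steps, which they remove by batching. Theorem~\ref{thm:lower} shows that in the spiked model no codebook avoids a trade-off between batch size and bitwidth. Theorem~\ref{thm:upper} adapts logarithmic quantization \cite{lidesa,pca} to heterogeneous clients, and we claim no novelty for its single-client case.

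{\bf Convex order.}
Unbiased rounding increases a distribution in convex order, a fact central to dual quantization \cite{pw,jp}. We apply it to Gini's mean difference.

\section{Preliminaries}

We use the linear SSL objective of \cite{wang,fedqssl}, scaled as
\[
\mathcal L(W)=\tfrac14\|X-W^TW\|_F^2,\qquad W\in\R^{m\times d},
\]
where $X$ is the second-moment matrix of the data. Unless stated otherwise $m=1$, and we write the feature as a vector $w\in\R^d$. The gradient is then $\|w\|^2w-Xw$. The \emph{representability} \cite{wang,fedqssl} of the basis vector $e_i$ is the squared length of its projection on the learned subspace,
\[
r_i(w)=w_i^2/\|w\|^2,\qquad r_i(0)=0.
\]

At each step, client $k$ draws $b$ fresh independent samples
\begin{equation}\label{eq:data}
x=z+\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad \|z\|\le\zeta .
\end{equation}
The signal $z$ is independent of $\xi$, and its law may depend arbitrarily on $k$. We write $\hat X$ for the average of $xx^T$ over a batch. Throughout, $d\ge3$, and $c,C$ denote positive absolute constants that may change from line to line.

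\section{Algorithm}

We study a class of schemes modeled on Fed-QSSL. The server holds $w_t$ at the start of round $t$. Using the entire history, it chooses weights $p_k\ge0$ that sum to one, step sizes $\alpha_k\ge0$, and a coefficient $\gamma$ with $\alpha_k\gamma<1$ for all $k$. Each occurrence of $Q$ below may be a different quantizer.

\begin{enumerate}
\item {\bf Re-quantization.} In \emph{separate mode}, the server chooses codebooks $\mathcal C_k\subset\R$ with $|\mathcal C_k|\le2^{s_k}$. It sends client $k$ the model $w_{k,0}=Q(w_t)\in\mathcal C_k^d$, rounding all $nd$ entries independently. In \emph{common mode}, all bitwidths equal $R$, the vector $w_t$ has at most $2^R$ distinct entries, and $w_{k,0}=w_t$.
\item {\bf Local training.} For $e=0,\dots,E-1$, client $k$ computes
\begin{equation}\label{eq:step}
w_{k,e+1}=Q\big((1-\alpha_k\gamma)w_{k,e}+\alpha_kQ(\hat X_{k,e}w_{k,e})\big).
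\end{equation}
\item {\bf Aggregation.} The server sets $w_{t+1}=\sum_kp_kw_{k,E}$. In common mode it then applies a quantizer with at most $2^R$ levels.
\end{enumerate}

Algorithm~1 of \cite{fedqssl} uses separate mode, and its analysis uses common mode. As in that analysis, the server does no fine-tuning. We define
\[
S=\sum_{k=1}^n4^{s_k}\ \text{ in separate mode},\qquad S=4^R\ \text{ in common mode}.
\]

{\bf Remark.}
With $\gamma=\|w_t\|^2$, step \eqref{eq:step} is an SGD step on $\mathcal L$ in which the gradient quantizer acts on the data term. It uses the exact stochastic gradient in common mode with $E=1$. This includes a client that trains alone for any number of steps, each counted as a round. In the other cases, \eqref{eq:step} replaces $\|w_{k,e}\|^2$ by a value fixed at the start of the round. Theorem~\ref{thm:floor} does not make this replacement.

\section{Theoretical Analysis}

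The first assumption is that of \cite{fedqssl}.

\begin{assumption}\label{as:unbiased}
Conditionally on the history, including its input $y$ and its codebook, every quantizer satisfies $\E Q(y)=y$.
\end{assumption}

\begin{assumption}\label{as:range}
Under the same conditioning, the entries of $Q(y)$ are independent, different clients round independently, and $\|Q(y)\|_\infty\le\|y\|_\infty$.
\end{assumption}

Both hold for stochastic rounding to any codebook that contains the entries of $y$ in its convex hull and lies in $[-\|y\|_\infty,\|y\|_\infty]$. Examples are max-normalized companders, quantile codebooks and learned codebooks. The lower bounds put no limit on the number of levels in \eqref{eq:step}.

Our argument tracks Gini's mean difference. For a set $P$ of ordered pairs of distinct indices, let
\[
\Gamma_P(u)=\frac1d\sum_{(i,j)\in P}|u_i-u_j|,
\]
and write $\Gamma$ when $P$ contains all such pairs. Unbiased rounding cannot decrease $\E\Gamma$. A vector with at most $K\le d/2$ distinct entries has at least
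\begin{equation}\label{eq:ties}
d^2/K-d\ \ge\ d^2/(2K)
\end{equation}
tied pairs, whatever its codebook. Gradient noise separates a tied pair by an amount linear in the step size. Thus $\Gamma$ grows at the same order in $\alpha$ as the signal, and smaller steps do not help.

In separate mode, the average of the clients' models may have no ties. The next lemma shows that independent re-quantization supplies a substitute: a large set of pairs can be discounted from $\Gamma$ at almost no cost.

\begin{lemma}\label{lem:ties}
Fix $u\in\R^d$, a probability vector $\pi$, and codebooks with $|\mathcal C_k|\le K_k$. Let $u_k\in\mathcal C_k^d$ have mean $u$, with all $nd$ entries independent. Put $\hat u=\sum_k\pi_ku_k$ and $\kappa=(\sum_k\pi_k^2/K_k^2)^{1/2}$. If $\kappa d\ge800$, there is a nonrandom set $P$ with $|P|\ge\kappa d^2/1600$ such that
\[
\E\big[\Gamma(\hat u)-\tfrac13\Gamma_P(\hat u)\big]\ \ge\ \Gamma(u)-d\,2^{-\kappa d/800}\|u\|_\infty .
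\]
\end{lemma}

Our main result follows by comparing the growth of $\Gamma$ with that of the largest weight. All proofs are in the Appendix.

\begin{theorem}\label{thm:lower}
Suppose that the data follow \eqref{eq:data}, Assumptions \ref{as:unbiased}--\ref{as:range} hold, and all entries of $w_0$ have the same nonzero absolute value. Let $\delta\in(0,1)$ and $L=\ln(ndET/\delta)\le\sqrt d$. For every scheme of Section~3, with probability at least $1-\delta$,
\[
\max_{i\le d}r_i(w_t)\ \le\ C\,\frac{E^2\,n\big(b(1+\zeta)^2+L\big)\,S}{d}\qquad\text{for all }t\le T.
\]
The same bound holds for the models $w_{k,0}$ sent to the clients in these rounds.
\end{theorem}

Theorem~2 of \cite{fedqssl} is conditional on the iterate being near the optimum. Its data model has $n=\Theta(d^{1/20})$ signal directions $e_1,\dots,e_n$. The signal entries have size at most $d^{1/5}$, and the Gaussian noise has standard deviation $d^{-1/5}$. For $m=1$ the population optimum has $\sum_{i\le n}r_i=1$.

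\begin{corollary}\label{cor:model}
Draw fresh samples from this model, and use common mode with $E=1$. Assume that $d$ is large and that the quantizers and $w_0$ are as in Theorem~\ref{thm:lower}. With probability at least $1-1/d$,
\[
\sum_{i\le n}r_i(w_t)=O\big(b\,4^Rd^{-1/20}\big)\qquad\text{for all }t\le e^{\sqrt d/2}.
\]
For a client training alone, the bound is $O(b\,4^Rd^{-1/10})$.
\end{corollary}

Thus, for one feature with constant $b$ and $R$, the iterates do not approach the optimum within this horizon. We next show that Theorem~\ref{thm:lower} identifies the right threshold.

\begin{theorem}\label{thm:upper}
Let $z\in\{e_1,-e_1\}$, with class proportions that may depend on the client. Let $E=1$, $nb\le d$, $\varepsilon\in(0,1)$, $w_0\in\{\pm1\}^d$, and $2^{s_k}\ge8\ln d$ for all $k$. Suppose that
\[
nbS\ \ge\ C\varepsilon^{-2}d\ln^4(d/\varepsilon).
\]
In either mode there is a scheme satisfying Assumptions \ref{as:unbiased}--\ref{as:range}, with $\gamma=\|w_t\|^2$ and at most $2^{s_k}$ levels in every quantizer of client $k$, such that
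\[
\E\,r_1(w_T)\ge1-\varepsilon\qquad\text{for some }T=O\Big(\frac{d}{\varepsilon nb}\ln^2\frac d\varepsilon\Big).
\]
\end{theorem}

The optimum here is $\pm\sqrt2e_1$, which a one-bit codebook stores exactly. Yet by Theorem~\ref{thm:lower}, reaching $r_1\ge1/2$ with constant probability in polynomially many rounds requires $nbS\ge cd/\ln d$. For equal bitwidths, the number of bits needed is therefore
\[
\tfrac12\log_2\frac d{nb}\ \text{ in common mode},\qquad \tfrac12\log_2\frac d{n^2b}\ \text{ in separate mode},
\]
up to an additive $O(\log\log d)$, whenever these quantities are nonnegative. In this range, rounding separately for each client saves $\frac12\log_2n$ bits, up to the same additive error.

We now turn to stationarity for general differentiable objectives $f=\sum_kp_kf_k$, with fixed $p_k$. Take $E=1$ and deterministic step sizes $\alpha_t$, common to all clients. Replace \eqref{eq:step} by
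\[
w_{k,1}=Q\big(w_{k,0}-\alpha_tQ(g_k)\big),
\]
where $g_k$ is a conditionally unbiased estimate of $\nabla f_k(w_{k,0})$. Let
\[
D_t=\sum_kp_k\nabla f_k(w_{k,0}),\qquad Y_t=\sum_kp_kg_k-D_t,\qquad A_T=\sum_{t<T}\alpha_t>0 .
\]
In common mode, $D_t=\nabla f(w_t)$. We call the noise \emph{nondegenerate of size $G$} if, given the history through step~1 of the round,
\begin{equation}\label{eq:noise}
\E|Y_{t,i}-Y_{t,j}|\ge G/\sqrt d\qquad\text{for all }i\ne j.
\end{equation}
An example is $Y_t\sim\mathcal N(0,G^2I_d/d)$. Put $\kappa=2^{-R}$ in common mode and $\kappa=(\sum_kp_k^24^{-s_k})^{1/2}$ in separate mode.

\begin{theorem}\label{thm:floor}
Suppose that Assumption~\ref{as:unbiased} and \eqref{eq:noise} hold, and that all first moments are finite.
\begin{enumerate}
\item[(a)] In common mode with $d\ge2^{R+1}$, for every $T$,
\[
\frac1{A_T}\sum_{t<T}\alpha_t\E\|D_t\|\ \ge\ \frac{\kappa G}4-\frac{\E\|w_T\|}{A_T}.
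\]
\item[(b)] In separate mode with $\kappa d\ge C\ln(dT)$, the same average is at least
\[
c\kappa G-\frac2{A_T}\max_{t\le T}\E\|w_t\|.
\]
\item[(c)] Let $f_k(w)=\frac12\|w\|^2$, with independent noises $\mathcal N(0,\sigma_k^2I_d)$ and $G^2=d\sum_kp_k^2\sigma_k^2$. If $2^{s_k}\ge8\ln d$ for all $k$ and $\kappa\ln d\le c$, then in either mode some scheme with these bitwidths attains $\limsup_t\E\|D_t\|^2\le C\kappa^2G^2\ln^2d$.
\end{enumerate}
\end{theorem}

Part (a) requires neither independent rounding nor a range restriction. For an $\ell$-smooth $f$ and $\bar\rho>\ell$, the Moreau envelope used in \cite{fedqssl} satisfies $\|\nabla f\|\le(1+\ell/\bar\rho)\|\nabla\phi_{1/\bar\rho}\|$. So on smooth objectives with nondegenerate noise, bounded runs with $A_T\to\infty$ cannot improve on the order $G^2/4^R$ for that measure either. In particular, decaying step sizes do not remove the floor. Part (c) shows that a bound valid for every objective can be raised by at most a logarithmic factor.

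The SSL noise vanishes at $W=0$, so \eqref{eq:noise} does not hold uniformly for $\mathcal L$. The proof of part (a) still applies row by row.

\begin{corollary}\label{cor:width}
Let $m$ be arbitrary and $d\ge2^{R+1}$. In the setting of Theorem~\ref{thm:floor}(a), without assuming \eqref{eq:noise}, run SGD on $\mathcal L$ with data \eqref{eq:data} and $p_k=1/n$. Put $\varrho=\frac15\,2^{-R}\sqrt{d/(nb)}$. Then each row $w_t$ of $W_t$ satisfies
\[
\sum_{t<T}\alpha_t\,\E\Big[\|w_t\|\big(\varrho-\|X-W_t^TW_t\|_{\rm op}\big)\Big]\le\E\|w_T\|.
\]
Hence, if $A_T\to\infty$ and almost surely $\|X-W_t^TW_t\|_{\rm op}\le\varrho/2$ for all $t$, then $\liminf_t\E\|W_t\|_F=0$.
\end{corollary}

At an optimum, the residual has operator norm at most $1+\zeta^2$. When $\varrho$ is much larger than this, no scheme can keep $W_t$ near an optimum, whatever the width.

\section{Conclusion and Future Work}

Under unbiased rounding, a moving codebook does not make the cost of training a model as low as the cost of storing it. For one linear feature and one local step, we determined the necessary bitwidths up to an additive $O(\log\log d)$, including for clients of different precision.

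Three questions remain. We do not know the correct dependence on $E$. The representability bound is proved only for $m=1$, and Corollary~\ref{cor:width} is weaker for larger widths. Finally, outside common mode with $E=1$, Theorem~\ref{thm:lower} does not cover clients that compute the regularizer's coefficient from their own current weights.

\section*{A. Appendix}

Section A.1 collects basic facts. Section A.2 proves Lemma~\ref{lem:ties}, and Sections A.3--A.5 prove the theorems and their corollaries.

\subsection*{A.1. Preliminaries}

A \emph{pair seminorm} is a function $F(u)=\frac1d\sum_{i\ne j}a_{ij}|u_i-u_j|$ with $a_{ij}\in[0,1]$. It is $2$-Lipschitz in each coordinate, so it is $2\sqrt d$-Lipschitz in the Euclidean norm and $F(u)\le2\sqrt d\|u\|$. By Jensen's inequality, a conditionally centered perturbation does not decrease $\E F$. We also use three standard facts.

\begin{itemize}
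\item[(F1)] If $Y$ is a centered real variable and $a\in\R$, then $\E|a+Y|\ge\max\{|a|,\E|Y|-|a|\}\ge\frac12\E|Y|$. If $Y$ is symmetric, then $\E|a+Y|\ge\E|Y|$.
\item[(F2)] For independent centered $Y_k$, we have $\E(\sum_kY_k^2)^{1/2}\le2\sqrt2\,\E|\sum_kY_k|$. This follows from symmetrization and Khintchine's inequality with the constant of \cite{szarek}.
\item[(F3)] An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell s$ with probability at most $2e^{-s^2/2}$ \cite{blm}.
\end{itemize}

The next lemma shows that adding $\|u\|^2$ to a pair seminorm pays for the fluctuations caused by rounding.

\begin{lemma}\label{lem:round}
Let $F$ be a pair seminorm. Let $u'\in[-1,1]^d$ have independent entries and mean $u$. Then
\[
F(u')+\|u'\|^2=\E F(u')+\|u\|^2+A,\qquad\text{where }\ \E e^{-A/16}\le1 .
\]
\end{lemma}

\begin{proof}
The function $H=F+\|\cdot\|^2$ is $4$-Lipschitz in each coordinate on the cube. Reveal the entries of $u'$ one at a time. By independence, the $i$th martingale difference $M_i$ of $H(u')$ satisfies $|M_i|\le8$ and has conditional variance at most $16\Var u_i'$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{-M_i/16}$ is at most $\exp(\Var u_i'/16)$. The claim follows because $A=\sum_iM_i+\sum_i\Var u_i'$.
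\end{proof}

\subsection*{A.2. Proof of Lemma~\ref{lem:ties}}

Let $\nu_i=\E|\hat u_i-u_i|$ and $J=200/\kappa$, so that $d\ge4J$.

{\bf Step 1: entries with little rounding noise are clustered.}
We claim that for every $t\ge0$, the set $\{u_i:\nu_i\le t\}$ is covered by at most $J$ intervals of length $t/8$. Since the set is finite, the case $t=0$ follows from the case of small $t>0$. Define
\[
\varphi(x)^2=\sum_k\pi_k^2\dist(x,\mathcal C_k)^2=\kappa^2\sum_k\lambda_k\big(K_k\dist(x,\mathcal C_k)\big)^2,\qquad \lambda_k=\frac{\pi_k^2}{\kappa^2K_k^2}.
\]
The $\lambda_k$ sum to one, and $\varphi$ is $1$-Lipschitz. Since $|u_{k,i}-u_i|\ge\dist(u_i,\mathcal C_k)$ always, (F2) gives $\varphi(u_i)\le3\nu_i$.

Suppose that $\varphi(x)\le s$. By Markov's inequality, the indices $k$ with $K_k\dist(x,\mathcal C_k)\le2s/\kappa$ have total $\lambda$-weight at least $3/4$. For each $k$, the points $x$ satisfying this inequality form a set of Lebesgue measure at most $4s/\kappa$. Integrating over $x$, we find that $\{\varphi\le s\}$ has measure at most $16s/(3\kappa)$.

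Partition $\R$ into intervals of length $t/8$. Any interval containing a $u_i$ with $\nu_i\le t$ lies in $\{\varphi\le4t\}$. There are at most $512/(3\kappa)\le J$ such intervals, which proves the claim.

{\bf Step 2: choice of $P$.}
Now let $t$ be a median of the $\nu_i$. At least $d/2$ indices have $\nu_i\le t$, and Step~1 splits them into at most $J$ cells. By Cauchy--Schwarz and $d\ge4J$, at least $d^2/(8J)$ ordered pairs of distinct indices share a cell. Let $P$ consist of $\lceil d^2/(8J)\rceil\le d^2/(4J)$ of these pairs. Then $|P|\ge\kappa d^2/1600$ and
\[
\Gamma_P(u)\le\frac{dt}{32J}.
\]
Put $\Delta=\E\Gamma(\hat u)-\Gamma(u)\ge0$. Applying Jensen's inequality to the pairs outside $P$ gives
\begin{equation}\label{eq:discount}
\E\big[\Gamma(\hat u)-\tfrac13\Gamma_P(\hat u)\big]\ge\Gamma(u)+\tfrac23\Delta-\tfrac13\Gamma_P(u)\ge\Gamma(u)+\tfrac23\Delta-\frac{dt}{96J}.
\end{equation}
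If $t\le32\|u\|_\infty2^{-d/(4J)}$, this already proves the lemma. Otherwise it suffices to show that $\Delta\ge dt/(64J)$.

{\bf Step 3: entries with much rounding noise increase $\Gamma$.}
Let $l_*$ be the least nonnegative integer with $2^{l_*}t\ge8\|u\|_\infty$. The lower bound on $t$ gives $(l_*+1)J\le d/4$.

For $0\le l<l_*$, use Step~1 to split $\{i:2^lt\le\nu_i<2^{l+1}t\}$ into at most $J$ cells of level $l$. Let $\{i:\nu_i\ge2^{l_*}t\}$ be a single cell of level $l_*$. Two distinct indices in a cell of level $l$ satisfy $|u_i-u_j|\le2^lt/4$. The errors $\hat u_i-u_i$ and $\hat u_j-u_j$ are independent and centered, so their difference has mean absolute value at least $\nu_i$. Therefore
\[
\E|\hat u_i-\hat u_j|-|u_i-u_j|\ge\nu_i-2|u_i-u_j|\ge2^lt/2 .
\]
Every other pair contributes a nonnegative amount to $\Delta$.

Let the nonempty cells have sizes $N_a$ and levels $l_a$. They contain at least $d/2$ indices, and there are at most $d/4$ of them. Hence $\sum_a(N_a-1)\ge d/4$. Also $\sum_a2^{-l_a}\le2J$. By Cauchy--Schwarz,
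\[
\Delta\ge\frac t{2d}\sum_a2^{l_a}(N_a-1)^2\ge\frac t{2d}\cdot\frac{(d/4)^2}{2J}=\frac{dt}{64J}.
\]
Together with \eqref{eq:discount}, this proves the lemma.\hfill$\square$

\subsection*{A.3. Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:model}}

Let $C_1$ be a sufficiently large constant, and set
\[
Z=C_1\sqrt{n\big(b(1+\zeta)^2+L\big)},\qquad \sigma=\frac d{4800E\sqrt S},\qquad \Lambda=\frac\sigma{6Z}.
\]
Since $r_i\le1$, we may assume that $\sqrt{d/S}\ge C_2EZ$ for a constant $C_2$ as large as we wish. Using $L\le\sqrt d$, we then have
\begin{equation}\label{eq:large}
\sigma\ge16\sqrt dZ,\qquad d/\sqrt S\ge C_2^2L,\qquad \Lambda\ge cC_2L .
\end{equation}
Define $\Psi=\Gamma+\|\cdot\|^2$. On the cube $[-1,1]^d$ we have $\Psi(u)\le3\sqrt d\|u\|$, and so
\begin{equation}\label{eq:rpsi}
\max_ir_i(u)\le9d/\Psi(u)^2 .
\end{equation}
We will show that $\Psi$ stays above $\Lambda/2$ along the normalized iterates.

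{\bf Normalization of a round.}
Suppose that $w_t\ne0$, and put $u=w_t/\|w_t\|_\infty$. Define
\[
\beta_k=1-\alpha_k\gamma>0,\qquad \eta_k=\frac{\alpha_k}{\beta_k},\qquad \pi_k=\frac{p_k\beta_k^E}{\sum_jp_j\beta_j^E},\qquad v_{k,e}=\frac{w_{k,e}}{\beta_k^e\|w_t\|_\infty}.
\]
The coefficients $\beta_k,\eta_k,\pi_k$ are known at the start of the round. The local steps become
\[
v_{k,e+1}=Q\big(v_{k,e}+\eta_kQ(\hat X_{k,e}v_{k,e})\big),
\]
with rescaled quantizers that still satisfy both assumptions. The aggregate is a positive multiple of $\sum_k\pi_kv_{k,E}$.

Write $v_k$ for the current vector of client $k$. We follow $y=N^{-1}\sum_k\pi_kv_k$, where $N$ starts at one and is updated so that $\sum_k\pi_k\|v_k\|_\infty\le N$. In particular, $y$ stays in the cube.

In separate mode, take $P$ from Lemma~\ref{lem:ties} with $K_k=2^{s_k}$. The lemma applies by \eqref{eq:large}, because Cauchy--Schwarz gives $\kappa\ge S^{-1/2}$. In common mode, take $P$ to be the tied pairs of $u$ and use \eqref{eq:ties}. In both cases $|P|/(3Ed)\ge\sigma$. After $e$ local steps we use the potential
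\[
\Psi_e=F_e+\|\cdot\|^2,\qquad F_e=\Gamma-\tfrac13(1-e/E)\Gamma_P .
\]
Each $F_e$ is a pair seminorm, and $\Psi_E=\Psi$.

{\bf Re-quantization.}
In separate mode, Lemmas \ref{lem:ties} and \ref{lem:round} give
\begin{equation}\label{eq:down}
\Psi_0(y)\ge\Psi(u)+A-d\,2^{-d/(800\sqrt S)},
\end{equation}
where $\E e^{-A/16}\le1$ conditionally on the past. In common mode $y=u$ and $\Gamma_P(u)=0$, so \eqref{eq:down} holds with $A=0$.

{\bf The gradient step before rounding.}
Consider one client, with samples $x_l=z_l+\xi_l$ and $v_k\ne0$. Put
\[
\hat v=\frac{v_k}{\|v_k\|},\qquad a=\big(\langle x_l,v_k\rangle\big)_{l\le b},\qquad \hat a=\frac a{\|a\|},\qquad \theta_k=\frac{\|a\|}b .
\]
Let $\xi'$ be an auxiliary independent standard normal variable. Then $\hat X_{k,e}v_k=\theta_k(g_k+h_k)$, where
\[
g_k=(I-\hat v\hat v^T)\sum_l\hat a_l\xi_l+\xi'\hat v,\qquad
h_k=\sum_l\hat a_lz_l+\Big(\sum_l\hat a_l\langle\xi_l,\hat v\rangle-\xi'\Big)\hat v .
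\]
If $v_k=0$, take $\theta_k=0$, $h_k=0$ and an independent standard Gaussian vector $g_k$.

Condition on the past and on all the variables $z_l$ and $\langle\xi_l,\hat v\rangle$. This fixes the $\theta_k$ and leaves the $g_k$ independent and standard Gaussian. Moreover,
\[
\|h_k\|\le\sqrt b\,\zeta+\Big(\sum_l\langle\xi_l,\hat v\rangle^2\Big)^{1/2}+|\xi'| .
\]
Put $\tau_k=\pi_k\eta_k\theta_k/N$ and $\tau=(\sum_k\tau_k^2)^{1/2}$. The step changes $y$ to
\[
y'=y+\tau(g+h),\qquad \tau g=\sum_k\tau_kg_k,\qquad \tau h=\sum_k\tau_kh_k,
\]
where $g$ is conditionally standard Gaussian. If $\tau=0$, take an independent $g$ and $h=0$.

By (F3) and a union bound, the following hold except with probability $\delta/(3ET)$:
\begin{gather*}
\|g_k\|_\infty+\|h_k\|\le Z/\sqrt n\ \text{ for all }k,\qquad |\langle y,g\rangle|\le\sqrt dZ,\\
F_{e+1}(y+\tau g)\ge\E_gF_{e+1}(y+\tau g)-2\sqrt d\,\tau Z .
\end{gather*}
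Call the step \emph{good} in this case. Cauchy--Schwarz then gives $\|h\|\le Z$ and
\[
\sum_k\pi_k\big(\|v_k\|_\infty+\eta_k\|\hat X_{k,e}v_k\|_\infty\big)\le N(1+\tau Z).
\]
We replace $N$ by $N(1+\tau Z)$. By Assumption~\ref{as:range}, this bound remains valid through the two roundings in \eqref{eq:step}.

We have $F_{e+1}=F_e+\Gamma_P/(3E)$ and $\E|g_i-g_j|>1$. Jensen's inequality for $F_e$ and the symmetric case of (F1) for $\Gamma_P$ give
\[
\E_gF_{e+1}(y+\tau g)\ge F_e(y)+\tau\sigma .
\]
On a good step it follows that
\[
F_{e+1}(y')\ge F_e(y)+\tau\sigma-4\sqrt d\,\tau Z,\qquad \|y'\|^2\ge\|y\|^2-4\sqrt d\,\tau Z .
\]
By \eqref{eq:large}, $\Psi_{e+1}(y')\ge\Psi_e(y)+\tau\sigma/2$ and $F_{e+1}(y')\ge\tau\sigma/2$. We claim that
\begin{equation}\label{eq:grad}
\Psi_{e+1}\Big(\frac{y'}{1+\tau Z}\Big)\ge\min\{\Psi_e(y),\Lambda\}.
\end{equation}
If $\tau Z\le1$, then $(1+\tau Z)^2\le1+3\tau Z$. The left side is therefore at least
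\[
\frac{\Psi_e(y)+3\tau Z\Lambda}{1+3\tau Z},
\]
which is a weighted average of $\Psi_e(y)$ and $\Lambda$. If $\tau Z>1$, the left side is at least $F_{e+1}(y')/(2\tau Z)\ge\sigma/(4Z)\ge\Lambda$. This proves \eqref{eq:grad}.

{\bf The remaining operations.}
The clients' gradient roundings, their weight roundings, and the server's rounding in common mode each perturb $y$ within the cube. The entries of each perturbation are conditionally independent and centered. By Lemma~\ref{lem:round} and Jensen's inequality, each such operation changes the current potential by at least some $A$ with conditional $\E e^{-A/16}\le1$. At the end of the round, dividing a nonzero $y$ by $\|y\|_\infty\le1$ cannot decrease $\Psi$.

{\bf Combining the rounds.}
Number all the operations consecutively; there are $O(ET)$ of them. Let $\psi_j$ be the current potential before operation $j$. Let $A_j$ be the variable attached to operation $j$, with $A_j=0$ for gradient steps and rescalings. If a gradient step is not good or some $w_t$ vanishes, stop and set all later $A_j$ to zero.

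We have $\psi_0\ge d\ge\Lambda$. By \eqref{eq:large}, the last terms in \eqref{eq:down} sum to at most one. Induction using \eqref{eq:down} and \eqref{eq:grad} shows that, until the process stops,
\[
\psi_j\ge\Lambda-1+\min_{0\le i\le j}\sum_{l=i}^{j-1}A_l .
\]
Each of these sums satisfies $\E\exp(-\frac1{16}\sum_lA_l)\le1$. By Markov's inequality and a union bound over the $O(E^2T^2)$ sums, all of them exceed $-CL$ except with probability $\delta/3$. All gradient steps are good except with probability $\delta/3$. Outside these events, \eqref{eq:large} gives $\psi_j\ge3\Lambda/4$ throughout, and in particular no $w_t$ vanishes.

Finally, apply Lemma~\ref{lem:round} to each individual $v_{k,0}$. Except with total probability $\delta/3$, we get $\Psi(v_{k,0})\ge\Psi(u)-CL\ge\Lambda/2$ for all clients and rounds. By \eqref{eq:rpsi}, all the representabilities in the theorem are at most $36d/\Lambda^2=CE^2Z^2S/d$.\hfill$\square$

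\begin{proof}[Proof of Corollary~\ref{cor:model}]
Multiply the samples by $d^{1/5}$, absorbing the factor into $\alpha_k$ and $\gamma$. They then have the form \eqref{eq:data} with $\zeta^2=O(nd^{4/5})$. For $\delta=1/d$ and $T\le e^{\sqrt d/2}$, we have $L\le\sqrt d$. Theorem~\ref{thm:lower} gives $\max_ir_i=O(b4^Rn^2d^{-1/5})$. Summing over the $n=\Theta(d^{1/20})$ directions proves the first bound. With a single client, the factor $n$ in Theorem~\ref{thm:lower} equals one, which gives the second.
\end{proof}

\subsection*{A.4. Proof of Theorem~\ref{thm:upper}}

{\bf The quantizer.}
Let $K\ge8\ln d$ be a power of two. If $K\ge d$, store the input $y$ exactly. Otherwise put $M=K/2-2\ge K/4$ and $q=d^{3/(2M)}$, and round stochastically to adjacent points of
\[
\{0\}\cup\{\pm\|y\|_\infty q^{-j}:0\le j\le M\}.
\]
This codebook has fewer than $K$ points. The quantizer satisfies both assumptions and commutes with positive scaling.

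Since $\ln q\le6\ln d/K\le1$, we have $q-1\le12\ln d/K$. The gap containing $y_i$ has length at most $\max\{(q-1)|y_i|,\|y\|_\infty d^{-3/2}\}$. Define $V_i(y)=y_i^2+\|y\|^2/d$ and $\omega=36\ln^2d/K^2\le1$. Then
\begin{equation}\label{eq:log}
\Var Q(y)_i\le\omega V_i(y),\qquad \E V_i(Q(y))\le4V_i(y).
\end{equation}
Let $\omega_k$ be the value of $\omega$ for $K=2^{s_k}$.

{\bf The scheme.}
Take $\pi_k=4^{s_k}/S$ in separate mode and $\pi_k=1/n$ in common mode. For an $\eta\in(0,1]$ chosen below, set
\[
\gamma=\|w_t\|^2,\qquad p_k=\frac{\pi_k+\gamma\eta/n}{1+\gamma\eta},\qquad \alpha_k=\frac\eta{n\pi_k+\gamma\eta}.
\]
Then $p_k(1-\alpha_k\gamma)=\pi_k/(1+\gamma\eta)$ and $p_k\alpha_k=\eta/(n(1+\gamma\eta))$. Positive scalars do not affect $r_1$, so we may analyze the recursion
\[
w_{t+1}=\sum_kU_k,\qquad U_k=Q\Big(\pi_kw_{k,0}+\frac\eta nQ(\hat X_kw_{k,0})\Big),
\]
followed by the server's rounding in common mode. Every client has second moment $X=I+e_1e_1^T$. Hence $\E[w_{t+1}\mid w_t]=(I+\eta X)w_t$.

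{\bf Variance of one round.}
For fixed $v$, Cauchy--Schwarz gives $\E x_i^2\langle x,v\rangle^2\le C\|v\|^2$. Therefore
\[
\E V_i(\hat Xv)\le C\big(V_i(v)+\|v\|^2/b\big)\le C(d/b)V_i(v).
\]
The vector $U_k-\pi_kw_t$ is the sum of $\pi_k(w_{k,0}-w_t)$, the quantized data term, and the last rounding error. Applying \eqref{eq:log} to these three terms gives, conditionally on $w_t$,
\[
\Var U_{k,i}\le C\Big(\pi_k^2\omega_k+\frac{\eta^2d}{n^2b}\Big)V_i(w_t).
\]
The $U_k$ are conditionally independent, and $\sum_k\pi_k^2\omega_k\le36\ln^2d/S$ in both modes. Thus
\[
\Var(w_{t+1,i}\mid w_t)\le\vartheta V_i(w_t),\qquad \vartheta=C\Big(\frac{\ln^2d}S+\frac{\eta^2d}{nb}\Big).
\]
In common mode, \eqref{eq:log} shows that the server's rounding adds at most $C(\ln^2d/S+\vartheta)V_i(w_t)$. We absorb this into the constant.

{\bf Convergence.}
Choose
\[
\eta=\frac{c\,\varepsilon nb}{d\ln(d/\varepsilon)},\qquad T=\Big\lceil\frac6\eta\ln\frac{2d}\varepsilon\Big\rceil .
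\]
If $c$ is small and the constant in the hypothesis is large, then $\vartheta T\le\varepsilon/16$ and $\vartheta\le\eta/12$. Let $v_t=w_t/(1+2\eta)^t$, and put $a_t=\E v_{t,1}^2$ and $o_t=\sum_{i\ge2}\E v_{t,i}^2$. The first coordinate of $v_t$ is a martingale. The conditional means of the other coordinates contract by the factor $(1+\eta)/(1+2\eta)\le1-\eta/3$. Hence
\[
a_{t+1}\le a_t+\vartheta(2a_t+o_t/d),\qquad o_{t+1}\le(1-\eta/6)o_t+\vartheta a_t .
\]
By induction, for all $t\le T$,
\[
a_t\le1+6\vartheta t\le2,\qquad o_t\le d(1-\eta/6)^t+2\vartheta t\le2d .
\]
It follows that
\[
\E\|v_T-v_{0,1}e_1\|^2=a_T-1+o_T\le8\vartheta T+\varepsilon/2\le\varepsilon .
\]
Finally, $1-r_1(v_T)$ is the squared distance from the unit vector $v_{0,1}e_1$ to the span of $v_T$. It is therefore at most $\|v_T-v_{0,1}e_1\|^2$.\hfill$\square$

\subsection*{A.5. Proof of Theorem~\ref{thm:floor} and Corollary~\ref{cor:width}}

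Let $\hat w=\sum_kp_kw_{k,0}$. Given the clients' gradients, $w_{t+1}$ has mean $\hat w-\alpha_t(D_t+Y_t)$. Conditionally on the history before round $t$, Jensen's inequality and the Lipschitz bound give
\begin{equation}\label{eq:one}
\E\Gamma(w_{t+1})\ge\E\Gamma(\hat w-\alpha_tY_t)-2\sqrt d\,\alpha_t\E\|D_t\| .
\end{equation}

{\bf Part (a).}
Here $\hat w=w_t$. Use \eqref{eq:noise} on the tied pairs, of which there are at least $\kappa d^2/2$ by \eqref{eq:ties}, and Jensen's inequality on the other pairs. This yields
\[
\E\Gamma(w_t-\alpha_tY_t)\ge\Gamma(w_t)+\alpha_t\kappa G\sqrt d/2 .
\]
Substitute this into \eqref{eq:one} and sum over $t$. The result follows from $\Gamma(w_0)\ge0$ and $\Gamma(w_T)\le2\sqrt d\|w_T\|$.

{\bf Part (b).}
Take $P$ from Lemma~\ref{lem:ties}, with $u=w_t$ and $\pi=p$. Apply Jensen's inequality to $\Gamma-\frac13\Gamma_P$, and apply (F1) and \eqref{eq:noise} to $\frac13\Gamma_P$. We obtain
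\[
\E\Gamma(\hat w-\alpha_tY_t)\ge\Gamma(w_t)-d\,2^{-\kappa d/800}\|w_t\|+\frac{\alpha_tG|P|}{6d^{3/2}} .
\]
The last term is at least $c\alpha_t\kappa G\sqrt d$. The hypothesis gives $Td\,2^{-\kappa d/800}\le1$. Summing as in part (a) proves the claim.

{\bf Part (c).}
Use the quantizers of Section A.4 and a constant step size $\alpha\le1$. By \eqref{eq:log}, $\E\|Q(y)-y\|^2\le2\omega\|y\|^2$. Put $\bar\omega=\kappa^2\ln^2d$. The conditional mean of $w_{t+1}$ is $(1-\alpha)w_t$. The noise terms and rounding errors are centered, and the clients are conditionally independent. Adding their variances gives
\[
\E\|w_{t+1}\|^2\le(1-\alpha+C_3\bar\omega)\,\E\|w_t\|^2+C_3\alpha^2G^2
\]
for an absolute constant $C_3$. With $\alpha=2C_3\bar\omega\le1$, we get $\limsup_t\E\|w_t\|^2\le C\bar\omega G^2$. Since $D_t=\hat w$, we also have $\E\|D_t\|^2\le(1+C\bar\omega)\E\|w_t\|^2$.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:width}]
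A row $w$ of $W_t$ has at most $2^R$ distinct entries. Its gradient is $(W_t^TW_t-X)w$, whose norm is at most $\|X-W_t^TW_t\|_{\rm op}\|w\|$. Its gradient noise is $Y=(X-\hat X)w$, where $\hat X$ now averages all $B=nb$ samples.

If $w_i=w_j$, then $e_i-e_j$ is orthogonal to $w$. Given the signals $z_l$ and the vector $a=(\langle x_l,w\rangle)_{l\le B}$, the variable $Y_i-Y_j$ is therefore Gaussian with variance $2\|a\|^2/B^2$. By (F1),
\[
\E\|a\|\ge B^{-1/2}\sum_l\E|a_l|\ge\sqrt{2B/\pi}\,\|w\|,\qquad
\E|Y_i-Y_j|\ge\frac{2\sqrt2}\pi\frac{\|w\|}{\sqrt B}\ge\frac45\frac{\|w\|}{\sqrt B}.
\]
The proof of part (a) uses \eqref{eq:noise} only for tied pairs, one round at a time. Applying it with $G=\frac45\|w_t\|\sqrt{d/B}$ in round $t$ gives the stated inequality.

If the residual never exceeds $\varrho/2$, then $W_t$ is bounded. The inequality then shows that $\sum_t\alpha_t\E\|w_t\|<\infty$ for each row. Since $A_T\to\infty$, it follows that $\liminf_t\E\|W_t\|_F=0$.
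\end{proof}

\end{document}
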